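# An Exact Excitation Criterion for Decentralized Online Learning of Random Inverse Problems Over Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unregularized consensus-plus-innovations algorithm for linear inverse problems in Hilbert spaces with random, dependent and non-stationary forward operators. Zhang, Li, Chen and Long proved its consistency in norm when the conditional information operator of every node converges at a square-summable rate and the two gains are asymptotically equal. We remove the convergence requirement and assume only that the information of the whole network lies between a lower and an upper bound. We prove that the algorithm is mean square and almost surely strongly consistent for all such data if and only if an explicit series, formed from the two bounds and the gains, diverges. The criterion holds on every strongly connected digraph and needs only fourth moments. If the consensus gain is at least of the order of the innovation gain, the bounds may differ by a constant factor or by the square of a logarithm, and the exponent two is sharp. For real-analytic kernels on an interval, a lower bound on the conditional input distributions is then enough.

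## 1. Introduction

In many inverse problems the forward operator changes randomly from one measurement to the next, and the measurements are spread over a network. Node $j$ observes $y_j(k)=H_j(k)f_0+v_j(k)$ and must recover the element $f_0$ of a Hilbert space by communicating with its neighbors. Online regression in a reproducing kernel Hilbert space (RKHS) is the basic example, with $H_j(k)$ the evaluation at a random input.

In finite dimensions, dependent and non-stationary data are handled by persistence of excitation, which bounds the conditional information matrix of each time window from below. Guo ([2]) introduced a stochastic condition of this kind. Kar *et al.* ([3]) developed consensus-plus-innovations estimators, and Wang *et al.* ([4]) analyzed them under spatio-temporal excitation. For ill-posed problems the information operator has no positive spectral lower bound, so these arguments do not apply.

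In infinite dimensions, Ying and Pontil ([5]) and Dieuleveut and Bach ([6]) treated unregularized online learning with i.i.d. data. Zhang *et al.* ([1, Theorem 3.2]) proved consistency over undirected graphs with dependent data. They require a window length $h$ and fixed operators $\mathscr H_j\ge0$ with $\sum_j\mathscr H_j>0$ such that
$$
\sum_{j=1}^N\sum_{n=0}^\infty \mathbb E\Big\|\mathscr H_jx(n)-\sum_{k=nh}^{nh+h-1}\mathbb E[H_j^*(k)H_j(k)x(n)\mid\mathcal F(nh-1)]\Big\|^2<\infty \tag{1}
$$
for every $L_2$-bounded sequence of $\mathcal F(nh-1)$-measurable vectors $x(n)$. Thus the information operator of each node must converge.

Two other works use only a lower bound by a strictly positive operator. Brivadis *et al.* ([7]) obtained convergence of an adaptive observer in a weaker, weighted norm. Chen *et al.* ([8]) obtained consistency in the RKHS norm for a single node, by adding regularization and assuming that the regularization path varies slowly. These results leave three questions about the algorithm of [1]:

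- Is it consistent in norm when the information operators neither converge nor vary slowly?
- Exactly how much may they fluctuate?
- How does the answer depend on the gains and the graph?

Theorem 3.1 answers these questions. Suppose that the information form of the network lies between multiples of $\langle Rx,x\rangle$ and $q(x)^2$, where $R>0$ and $q$ is a norm with dual $q^*$. Let $a(k)$ and $b(k)$ be the innovation and consensus gains, and let $t(k)=1+\sum_{i<k}a(i)$. Under Conditions 3.1 and 3.2 on the gains, the algorithm is consistent for all such data if and only if
$$
\sum_{k=0}^\infty\ \inf_{\|x\|=1}\Big\{\min\{a(k),b(k)\}\langle Rx,x\rangle+\frac{a(k)}{t(k)^2}\,q^*(x)^2\Big\}=\infty .
$$
The theorem of [1] falls under the case $q(x)^2=\langle Rx,x\rangle$ and $b(k)/a(k)\to1$, where the series always diverges. We also lower the moment order required of $\|H_j(k)\|$ from $2^{\max\{h,2\}+1}$ to $4$, and we drop the additional one-step norm condition of that theorem. Unbalanced digraphs and multiplicative noise, both left open in [1], are covered.

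Sufficiency rests on an energy identity and Hardy's inequality. For necessity, we construct data that move the error toward weakly observed directions at a small total loss of energy. Both arguments have relatives in approximation theory. The subsequence argument for Theorem 3.2 is modeled on Jones ([9]). Our criterion is analogous to the condition $\sum_kt_k/k=\infty$ on the weakness parameters of greedy algorithms, whose sufficiency is due to Temlyakov ([10]) and whose necessity for monotone parameters is due to Livshits and Temlyakov ([11]). Slow rotation is also the mechanism behind divergent products of projections ([12]).

Section 2 gives the model and the algorithm, and Section 3 states the convergence results. Section 4 treats learning in RKHS, Section 5 gives examples, and Section 6 concludes. Theorems and corollaries are proved in Appendix A and lemmas in Appendix B. Appendix C collects the auxiliary tools.

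We use the following notation. Hilbert spaces are real, separable and nonzero. For a bounded self-adjoint operator, $R>0$ means $\langle Rx,x\rangle>0$ for all $x\ne0$, and $R$ is *coercive* if $R\ge cI$ for some $c>0$. We write $(u\otimes u)x=\langle x,u\rangle u$ and $\mathbf 1\otimes u=(u,\dots,u)$. The letters $c,C$ denote positive deterministic constants that do not depend on time and may change between lines. The relation $A\asymp B$ means $cB\le A\le CB$.

## 2. Online Learning for Random Inverse Problems over Digraphs

### 2.1 Online Random Inverse Problems over Digraphs

The nodes $1,\dots,N$ form a strongly connected digraph with weights $a_{ij}\ge0$, where $a_{ij}>0$ means that $i$ receives from $j$. Its Laplacian acts on $\mathscr X^N$ by $(Ly)_i=\sum_ja_{ij}(y_i-y_j)$. By the Perron–Frobenius theorem, the Laplacian matrix has a left null vector $\pi$ with $\pi_j>0$ and $\sum_j\pi_j=1$. Put
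$$
\langle y,z\rangle_\pi=\sum_j\pi_j\langle y_j,z_j\rangle,\qquad \bar y=\sum_j\pi_jy_j,\qquad D(y)=\sum_j\pi_j\|y_j-\bar y\|^2 .
$$
Then $\|y\|_\pi^2=\|\bar y\|^2+D(y)$. The nodes need not know $\pi$.

The measurements are
$$
y_j(k)=H_j(k)f_0+v_j(k),\qquad k\ge0,
$$
where $f_0\in\mathscr X$ and $H_j(k)$ is a random bounded operator from the Hilbert space $\mathscr X$ to a Hilbert space $\mathscr Y_j$. A filtration $\{\mathcal F(k),k\ge-1\}$ is given such that $v_j(k)$ and $H_j(k)x$, $x\in\mathscr X$, are $\mathcal F(k)$-measurable.

### 2.2 Decentralized Online Learning Algorithm

Starting from deterministic values $f_i(0)$, the algorithm of [1] is
$$
f_i(k+1)=f_i(k)+a(k)H_i^*(k)\big(y_i(k)-H_i(k)f_i(k)\big)+b(k)\sum_ja_{ij}\big(f_j(k)-f_i(k)\big). \tag{2}
$$
Let $e_j(k)=f_j(k)-f_0$, $w_j(k)=H_j^*(k)v_j(k)$ and $\mathcal H(k)=\operatorname{diag}\{H_j(k)\}$. The error satisfies
$$
e(k+1)=\big(I-a(k)\mathcal H^*(k)\mathcal H(k)-b(k)L\big)e(k)+a(k)w(k). \tag{3}
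$$
We call the algorithm *consistent* if $\|e_j(k)\|\to0$ both in mean square and almost surely for every $j$.

## 3. Convergence Analysis

### 3.1 Random Difference Equations in Hilbert Spaces

**Definition 3.1.** An *envelope* is a pair $(R,q)$, where $R>0$ is an operator on $\mathscr X$ and $q$ is a continuous norm on $\mathscr X$ with
$$
p(x):=\langle Rx,x\rangle^{1/2}\le q(x).
$$
The dual of $q$ is $q^*(x)=\sup\{\langle x,y\rangle:q(y)\le1\}\in[0,\infty]$.

The function $q^*$ is homogeneous and subadditive, and $|\langle x,y\rangle|\le q^*(x)q(y)$ whenever $q^*(x)<\infty$. Continuity of $q$ and the bound $\langle Rx,y\rangle\le p(x)p(y)$ give
$$
\|x\|\le Cq^*(x),\qquad q^*(Rx)\le p(x). \tag{4}
$$

The next lemma replaces the comparison with a limiting operator used in [1].

**Lemma 3.1.** Let $(R,q)$ be an envelope. Let $\alpha_n>0$ and $\theta_n\in(0,1]$ be deterministic, with $\sup_n\alpha_n<\infty$ and $\sum_n\alpha_n=\infty$, and put $t_n=1+\sum_{i<n}\alpha_i$. Consider
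$$
x_{n+1}=x_n-z_n+\xi_n,
$$
where $x_0$ is deterministic, $\xi_n$ is $\mathcal F_{n+1}$-measurable for a filtration $\{\mathcal F_n\}$, $\mathbb E[\xi_n|\mathcal F_n]=0$ and $\sum_n\mathbb E\|\xi_n\|^2<\infty$. Suppose that almost surely:

(i) $\sum_n\alpha_n\theta_np(x_n)^2<\infty$;

(ii) there are $d_n,\varepsilon_n\ge0$ with $\sum_n(d_n+\alpha_n\varepsilon_n)<\infty$ such that $\langle z_n,y\rangle^2\le\alpha_nd_n\big(q(y)^2+\varepsilon_n\|y\|^2\big)$ for all $n$ and $y$.

Then on almost every sample path we can write $x_n=\hat x_n+r_n$, where $\|r_n\|\to0$ and
$$
\sum_n\alpha_n\big(\theta_np(\hat x_n)^2+t_{n+1}^{-2}q^*(\hat x_n)^2\big)<\infty .
$$

### 3.2 Convergence of the Decentralized Algorithm

**Assumption 3.1.** For some constant $\rho>0$, $\mathbb E[\|H_j(k)\|^4|\mathcal F(k-1)]\le\rho^2$ a.s. for all $j,k$.

**Assumption 3.2.** For all $j,k$, $\mathbb E[w_j(k)|\mathcal F(k-1)]=0$, and $\sup_{j,k}\mathbb E\|w_j(k)\|^2<\infty$.

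**Condition 3.1.** The gains are positive and deterministic, $\sum_ka(k)=\infty$, and $\sum_k(a(k)^2+b(k)^2)<\infty$.

**Condition 3.2.** There is a nonincreasing sequence $\theta(k)\in(0,1]$ with $\theta(k)\asymp\min\{1,b(k)/a(k)\}$.

Condition 3.2 holds for all power-law gains. It holds with $\theta\equiv1$ whenever $a(k)=O(b(k))$. If $N=1$, the gain $b$ plays no role, and we set $b=a$.

**Remark 3.1.** The noise may depend on the forward operators. For example, Assumption 3.2 admits the multiplicative noise $v_j(k)=\varsigma_j(k)H_j(k)f_0$, where the scalars $\varsigma_j(k)$ are uniformly bounded and centered given $\mathcal F(k-1)$ and $H_j(k)$.

A *system of windows* is a deterministic sequence of integers $0=k_0<k_1<\cdots$ such that the numbers
$$
\alpha_n=\sum_{k\in W_n}a(k),\qquad W_n=\{k_n,\dots,k_{n+1}-1\},
$$
are bounded. The window lengths may grow. Put $\mathcal F_n=\mathcal F(k_n-1)$ and
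$$
G_{j,n}=\frac1{\alpha_n}\sum_{k\in W_n}a(k)\,\mathbb E[H_j^*(k)H_j(k)|\mathcal F_n],\qquad G_n=\sum_jG_{j,n}.
$$
Each conditional expectation is defined through its bilinear form, first on a countable dense rational subspace and then by continuity. By Assumption 3.1 it lies between $0$ and $\rho I$. Approximation by simple functions allows square-integrable $\mathcal F_n$-measurable arguments in this form.

**Definition 3.2.** The data are *$(R,q)$-exciting* if there are a system of windows, constants $c,C>0$, and random variables $\varepsilon_n\ge0$ with $\sum_n\alpha_n\varepsilon_n<\infty$ a.s., such that almost surely
$$
c\,p(x)^2-\varepsilon_n\|x\|^2\le\langle G_nx,x\rangle\le C\,q(x)^2+\varepsilon_n\|x\|^2\qquad\text{for all }n\text{ and }x. \tag{5}
$$

Only the sum over the nodes is constrained, and it may move arbitrarily between the two bounds.

The next two lemmas need no excitation. Write
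$$
V(k)=\|e(k)\|_\pi^2,\qquad U(k)=\sum_j\pi_j\|H_j(k)e_j(k)\|^2,\qquad \Delta(k)=e(k+1)-e(k).
$$

**Lemma 3.2.** Under Assumptions 3.1–3.2 and Condition 3.1, $V(k)$ converges a.s., $\mathbb E\sup_kV(k)<\infty$, and
$$
\sum_k\mathbb E\big[a(k)U(k)+b(k)D(e(k))+\|\Delta(k)\|_\pi^2\big]<\infty. \tag{6}
$$
In particular, the algorithm is consistent if $\liminf_kV(k)=0$ a.s.

**Lemma 3.3.** Let Assumptions 3.1–3.2 and Conditions 3.1–3.2 hold. Fix a system of windows and put $\theta_n=\theta(k_{n+1})$.

I. We have $\sum_n\max_{k_n\le k\le k_{n+1}}\mathbb E\|\bar e(k)-\bar e(k_n)\|^2<\infty$ and
$$
\sum_n\alpha_n\theta_n\langle G_n\bar e(k_n),\bar e(k_n)\rangle<\infty\quad\text{a.s.}
$$

II. If $b(k)=O(a(k))$, then $\sum_n\max_{k_n\le k\le k_{n+1}}\mathbb E\|e(k)-e(k_n)\|_\pi^2<\infty$ and
$$
\sum_n\alpha_n\Big(\sum_j\langle G_{j,n}e_j(k_n),e_j(k_n)\rangle+\theta_nD(e(k_n))\Big)<\infty\quad\text{a.s.}
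$$

Recall that $t(k)=1+\sum_{i<k}a(i)$, and define
$$
\omega(k)=\inf_{\|x\|=1}\big\{\theta(k)p(x)^2+t(k)^{-2}q^*(x)^2\big\}.
$$
This sequence is nonincreasing. By (4), testing with a fixed unit vector in the range of $R$ for the upper bound,
$$
c\,t(k)^{-2}\le\omega(k)\le C\big(\theta(k)+t(k)^{-2}\big). \tag{7}
$$
Comparison with integrals gives $\sum_ka(k)/t(k)=\infty$ and $\sum_ka(k)/t(k)^2<\infty$.

**Theorem 3.1.** Let Conditions 3.1–3.2 hold and let $(R,q)$ be an envelope. Algorithm (2) is consistent for every $f_0$ and all $(R,q)$-exciting data satisfying Assumptions 3.1–3.2 if and only if
$$
\sum_{k=0}^\infty a(k)\,\omega(k)=\infty. \tag{8}
$$
More precisely:

I. If (8) holds, the algorithm is consistent for all such data and all initial values.

II. Suppose that (8) fails. Let $\eta>0$, $\mathscr Y_j=\mathscr X$ and $f_j(0)=0$. There exist $f_0$, deterministic operators $H_j(k)$, and numbers $\eta(k)\in[0,\eta]$ tending to zero, such that
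$$
p(x)^2\le\sum_j\|H_j(k)x\|^2\le p(x)^2+\eta(k)q(x)^2\qquad\text{for all }k\text{ and }x, \tag{9}
$$
and $e(k)$ tends to zero neither in mean square nor almost surely. This holds for every noise satisfying Assumption 3.2, including zero noise.

**Remark 3.2.** The two terms of $\omega(k)$ measure the energy lost by an error that stays in direction $x$ and the energy spent to reach that direction by time $t(k)$. For coercive $R$, (8) reduces to $\sum_k\min\{a(k),b(k)\}=\infty$.

If only the lower bound in (5) is known, we may take $q$ to be a multiple of $\|\cdot\|$. For non-coercive $R$ we then have $\omega(k)\asymp t(k)^{-2}$, and (8) fails. So in the ill-posed case a lower bound alone does not suffice for general operators. By (9), this remains true even if $\sum_jH_j^*(k)H_j(k)\to R$ in operator norm.

If each node has its own two-sided bound, the consensus gain may be much smaller than the innovation gain.

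**Theorem 3.2.** Let Assumptions 3.1–3.2 and Conditions 3.1–3.2 hold, with $\sum_kb(k)=\infty$. Suppose there are deterministic operators $R_j\ge0$ with $\sum_jR_j>0$ such that, with windows, constants and $\varepsilon_n$ as in Definition 3.2,
$$
cR_j-\varepsilon_nI\le G_{j,n}\le CR_j+\varepsilon_nI\qquad\text{a.s. for all }j,n. \tag{10}
$$
Then algorithm (2) is consistent.

**Corollary 3.1.** Let Assumptions 3.1–3.2 and Conditions 3.1–3.2 hold, with $a(k)$ nonincreasing and $\sum_kb(k)=\infty$. Then (1) implies (10), and hence consistency. In particular, [1, Theorem 3.2] follows.

**Remark 3.3.** We read Condition 3.3 of [1] as including $|b(k)-a(k)|=O(a(k)^2+b(k)^2)$. It is printed without the absolute value, but the proof of Lemma 3.2 there uses it in this form.

**Corollary 3.2.** Let Assumptions 3.1–3.2 and Condition 3.1 hold, with $a(k)=O(b(k))$. Each of the following implies consistency.

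(i) The data are $(R,p)$-exciting for some $R>0$. This holds, for instance, if $cR\le G_n\le CR$ for all $n$.

(ii) The data are $(R,q)$-exciting and
$$
\int_0^1\frac{d\lambda}{\lambda\sqrt{\kappa(\lambda)}}=\infty,\qquad\text{where }\ \kappa(\lambda)=\sup_{x\neq0}\frac{q(x)^2}{p(x)^2+\lambda\|x\|^2}. \tag{11}
$$

(iii) The gain $a(k)$ is nonincreasing, and there are $R>0$ and a summable sequence $\varphi$ such that
$$
\Big\|\sum_j\mathbb E[H_j^*(k+m)H_j(k+m)|\mathcal F(k-1)]-R\Big\|\le\varphi(m)\quad\text{a.s. for all }k,m\ge0.
$$

Part (iii) covers bounded forward operators driven by a uniformly ergodic $\{\mathcal F(k)\}$-Markov chain with a strictly positive stationary information operator. Such data generally violate (1), because the conditional information of a fixed-length window depends on the state at its start.

## 4. Decentralized Online Learning in Reproducing Kernel Hilbert Spaces

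Let $K$ be a continuous positive definite kernel on $\mathcal Z\subseteq\mathbb R^d$ with $\sup_xK(x,x)<\infty$, and let $\mathscr X=\mathscr H_K$ be its RKHS. Node $j$ observes $y_j(k)=f_0(x_j(k))+v_j(k)$ at an $\mathcal F(k)$-measurable input $x_j(k)$. With $K_x=K(x,\cdot)$, algorithm (2) becomes
$$
f_i(k+1)=f_i(k)+a(k)\big(y_i(k)-f_i(k)(x_i(k))\big)K_{x_i(k)}+b(k)\sum_ja_{ij}\big(f_j(k)-f_i(k)\big). \tag{12}
$$
Assumption 3.1 holds automatically. Fix an integer $h\ge1$ and define the conditional input measures
$$
\mu_n=\frac1h\sum_{k=nh}^{nh+h-1}\sum_j\mathbb P\big(x_j(k)\in\cdot\mid\mathcal F(nh-1)\big).
$$

**Theorem 4.1.** Let Assumption 3.2 and Condition 3.1 hold, with $a(k)$ nonincreasing and $a(k)=O(b(k))$. Suppose that $\mu_n\ge\mu$ a.s. for all $n$, where $\mu$ is a deterministic finite Borel measure of full support. Suppose also that one of the following holds:

(i) $\mu_n\le C\mu$ a.s. for all $n$;

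(ii) the integral in (11) diverges for $\kappa(\lambda)=\sup_{f\ne0}\|f\|_\infty^2\big/\big(\|f\|_{L^2(\mu)}^2+\lambda\|f\|_K^2\big)$.

Then (12) is consistent in the norm of $\mathscr H_K$, and hence uniformly on $\mathcal Z$, for every $f_0\in\mathscr H_K$.

**Corollary 4.1.** Let $\mathcal Z$ be a nondegenerate compact interval and let $K$ be real-analytic in a neighborhood of $\mathcal Z\times\mathcal Z$, as the Gaussian kernel is. Let the noise and gains be as in Theorem 4.1. If every $\mu_n$ a.s. dominates a fixed positive multiple of Lebesgue measure, then (12) is consistent for every $f_0\in\mathscr H_K$.

**Remark 4.1.** In Corollary 4.1 the rest of $\mu_n$ is arbitrary. It may be singular, change abruptly, and depend on past estimates. Unlike in [8], neither regularization nor slow variation is needed. The proof gives $\kappa(\lambda)\le C\log^2(e/\lambda)$, so it uses the criterion at the critical exponent of Example 5.1.

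## 5. Examples

**Example 5.1 (two sharp thresholds).** Let $N\ge2$, $\mathscr X=\ell^2$, $r_i=i^{-2}$ and $\gamma\ge0$. Put
$$
p(x)^2=\sum_ir_ix_i^2,\qquad q(x)^2=\sum_ir_i\log^\gamma(e/r_i)\,x_i^2 .
$$
Take $a(k)=(k+1)^{-\tau_1}$ and $b(k)=(k+1)^{-\tau_2}$ with $\tau_1,\tau_2\in(1/2,1]$. Then **(8) holds if and only if $\tau_2\le\tau_1$ and $\gamma\le2$.**

To see this, note that both forms are diagonal, so
$$
\omega=\inf_i\Big\{\theta r_i+\frac1{t^2r_i\log^\gamma(e/r_i)}\Big\}.
$$
Suppose $\tau_2\le\tau_1$, so that $\theta=1$. For $r_i\ge t^{-2}$ the expression in braces is at least $2/(t\log^{\gamma/2}(et^2))$. For $r_i<t^{-2}$ it is at least $c/t$, because $r\log^\gamma(e/r)\le C\sqrt r$. Choosing $r_i\asymp1/(t\log^{\gamma/2}(et))$ gives a matching upper bound. Thus $\omega\asymp1/(t\log^{\gamma/2}(et))$, and (8) holds exactly when $\gamma\le2$.

Suppose $\tau_2>\tau_1$. Then $\theta=(k+1)^{\tau_1-\tau_2}$, $t\asymp (k+1)^{1-\tau_1}$ and $t\sqrt\theta\to\infty$. Choosing $r_i\asymp1/(t\sqrt\theta)$ gives $a(k)\omega(k)\le C(k+1)^{-1-(\tau_2-\tau_1)/2}$, which is summable. In finite dimensions, by contrast, all these gains satisfy (8).

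**Example 5.2.** The simulations in [1] use $(\tau_1,\tau_2)=(0.6,1)$ and $(0.8,0.9)$, which do not satisfy the gain condition in Remark 3.3. Their inputs are independent. At each node, the input density averaged over the times $2n$ and $2n+1$ lies between $1/12$ and $1/3$ on $[-2,4]$. By Lemma C.3(b), (10) holds with $R_j=\int_{-2}^4K_x\otimes K_x\,dx$. Theorem 3.2 therefore proves consistency of (12) in both settings.

## 6. Conclusions

The series (8) determines which two-sided bounds on the network information, and which gains, guarantee consistency of the decentralized algorithm in norm. The criterion is the same on all strongly connected digraphs with at least two nodes.

It is exact for the class of all $(R,q)$-exciting data. An individual data stream may still give consistency when (8) fails. Our counterexamples use general bounded operators, so we have not shown that (11) is necessary for point evaluations. Convergence rates and randomly switching graphs are also left open.

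## Appendix A. Proofs of Theorems and Corollaries in Sections 3–4

Given a system of windows, write $\theta_n=\theta(k_{n+1})$, $t_n=t(k_n)$ and
$$
d_n=\sum_{k\in W_n}\mathbb E\big[a(k)U(k)+b(k)D(e(k))\,\big|\,\mathcal F_n\big].
$$
By (6), $\sum_nd_n<\infty$ a.s.

***Proof of Theorem 3.1, part I.*** We apply Lemma 3.1 to the weighted average of the errors. Set
$$
x_n=\bar e(k_n),\qquad z_n=\mathbb E[x_n-x_{n+1}|\mathcal F_n],\qquad \xi_n=x_{n+1}-\mathbb E[x_{n+1}|\mathcal F_n].
$$
Lemma 3.3.I gives $\sum_n\mathbb E\|\xi_n\|^2\le\sum_n\mathbb E\|x_{n+1}-x_n\|^2<\infty$. The same lemma, the lower bound in (5) and $\sup_kV(k)<\infty$ give hypothesis (i) of Lemma 3.1.

By (3), Assumption 3.2 and the identity $\overline{Ly}=0$ of Lemma C.1,
$$
\langle z_n,y\rangle=\mathbb E\Big[\sum_{k\in W_n}a(k)\sum_j\pi_j\langle H_j(k)e_j(k),H_j(k)y\rangle\,\Big|\,\mathcal F_n\Big].
$$
The conditional Cauchy–Schwarz inequality yields $\langle z_n,y\rangle^2\le d_n\alpha_n\langle G_ny,y\rangle$. Outside one null set this holds on a countable dense set of $y$, hence for all $y$. The upper bound in (5) now gives hypothesis (ii), with $d_n$ multiplied by a constant.

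Lemma 3.1 therefore gives $x_n=\hat x_n+r_n$ with $r_n\to0$ and
$$
\sum_n\alpha_n\,\omega(k_{n+1})\|\hat x_n\|^2<\infty\quad\text{a.s.} \tag{A.1}
$$
For $k\in W_n$ we have $V(k)\le3\|r_n\|^2+J(k)$, where
$$
J(k)=D(e(k))+3\|\bar e(k)-x_n\|^2+3\|\hat x_n\|^2 .
$$
We claim that
$$
\sum_n\sum_{k\in W_n}a(k)\,\omega(k_{n+1})J(k)<\infty\quad\text{a.s.}
$$
For the first term of $J$, (7) gives $a(k)\omega(k_{n+1})\le Cb(k)+Ca(k)t(k)^{-2}$, and we use (6) and $D(e(k))\le\sup_iV(i)$. The second term is handled by Lemma 3.3.I, and the third by (A.1).

By (8) and Lemma C.3(a), the weights $a(k)\omega(k_{n+1})$ have infinite sum. Hence $\liminf_kJ(k)=0$, and so $\liminf_kV(k)=0$ a.s. Lemma 3.2 completes the proof. ∎

***Proof of Theorem 3.1, part II.*** We first reduce to a deterministic problem at large times. We then design a path of unit vectors and choose operators that make the error follow it.

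*Step 1: reduction.* We take $H_j(k)=A_j(k)^{1/2}$ with $A_j(k)\ge0$, and put
$$
T(k)=I-a(k)\operatorname{diag}\{A_j(k)\}-b(k)L .
$$
For any operators satisfying (9), Lemma C.1 gives $\|T(k)\|_\pi^2\le1+C(a(k)^2+b(k)^2)$, where $C$ depends only on $R,q,\eta$ and the graph. We always take $k_*$ so large that all products $T(k)\cdots T(k_*)$ have norm at most $2$.

It suffices to find $k_*$, operators satisfying (9) for $k\ge k_*$, and $u^\circ\in\mathscr X$ with
$$
T(k)\cdots T(k_*)(\mathbf 1\otimes u^\circ)\not\to0. \tag{A.2}
$$
Indeed, the vectors $u$ with $T(k)\cdots T(k_*)(\mathbf 1\otimes u)\to0$ then form a proper closed subspace $\mathscr X_0$. For $k<k_*$ put $A_j(k)=sR/N$ and $\eta(k)=\eta$. Here $s\in[1,1+\eta]$ is chosen so that none of the numbers $N/(sa(k))$, $k<k_*$, is an eigenvalue of $R$. This excludes only countably many $s$.

The operator $\Pi=\prod_{k<k_*}(I-a(k)sR/N)$ is self-adjoint and injective, so its range is dense. Choose $f_0$ with $\Pi f_0\notin\mathscr X_0$. Since $\mathbb Ee(k+1)=T(k)\mathbb Ee(k)$ and $\mathbb Ee(k_*)=-\mathbf 1\otimes\Pi f_0$, we get $\mathbb Ee(k)\not\to0$. This rules out mean square convergence to zero. It also rules out almost sure convergence to zero, because $\mathbb E\sup_kV(k)<\infty$.

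*Step 2: coercive $R$.* Here the failure of (8) gives $\sum_ka(k)\theta(k)<\infty$. Hence $\theta(k)\to0$, $N\ge2$ and $\sum_kb(k)<\infty$. Take $A_1(k)=R$ and $A_j(k)=0$ for $j\ge2$, and let $u^\circ$ be a unit vector. The second component of the sequence in (A.2) stays within $C\sum_{k\ge k_*}b(k)$ of $u^\circ$. So (A.2) holds for large $k_*$. From now on, $R$ is not coercive.

*Step 3: a path of small cost.* Fix $g$ in the range of $R$ with $p(g)=1$. Then
$$
q^*(g)<\infty,\qquad |\langle x,g\rangle|\le Cp(x). \tag{A.3}
$$
Put $\sigma_0=1/(64\|g\|)$. As $R$ has dense range and is not coercive, its range contains a unit vector $u_*$ with $p(u_*)\le\sigma_0$.

For every $k$ there is a unit vector $x$ with
$$
p(x)\le\sigma_0,\qquad \theta(k)p(x)^2+t(k)^{-2}q^*(x)^2\le C\omega(k). \tag{A.4}
$$
To find it, take a unit vector attaining the infimum $\omega(k)$ within a factor $2$. If it has $p(x)>\sigma_0$, replace it by $u_*$ and use the lower bound in (7).

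Let $m_n=\min\{k:t(k)\ge2^n\}$. We consider only large $n$, for which $t(m_n)\asymp t(m_{n+1})-t(m_n)\asymp2^n$. Choose $u_n$ satisfying (A.4) at $k=m_n$, with signs such that $\langle u_{n-1},u_n\rangle\ge0$. For $m_n\le k<m_{n+1}$ define
$$
u(k)=u_{n-1}+\frac{t(k)-t(m_n)}{t(m_{n+1})-t(m_n)}(u_n-u_{n-1}),\qquad \nu(k)=\omega(m_{n-1}),\qquad \sigma(k)=p(u(k)).
$$
Then $2^{-1/2}\le\|u(k)\|\le1$ and $0<\sigma(k)\le\sigma_0$.

Monotonicity gives $2^n\omega(m_n)\le C\sum_{m_{n-1}\le k<m_n}a(k)\omega(k)$, which is summable in $n$. Together with (7), this yields
$$
\sum_ka(k)\nu(k)<\infty,\qquad t(k)\nu(k)\to0,\qquad t(k)^{-1}\le C\sqrt{\nu(k)}. \tag{A.5}
$$
For a sequence $y(k)$, write $\dot y(k)=(y(k+1)-y(k))/a(k)$. We now suppress the argument $k$. Applying (A.4) to $u_{n-1}$ and $u_n$, and using the monotonicity of $\theta$ and $\omega$, we get $\theta\sigma^2\le C\nu$ and
$$
q^*(u)\le Ct\sqrt\nu,\qquad \|\dot u\|\le C/t,\qquad q^*(\dot u)\le C\sqrt\nu. \tag{A.6}
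$$

*Step 4: dividing $R$ among the nodes.* Let $\chi=0$ if $\inf_k\theta(k)>0$, and $\chi=1$ otherwise. Put
$$
\phi_1=u+\chi\sigma g,\qquad \phi_j=u-\chi\sigma g\quad(j\ge2),\qquad \psi_j=\phi_j/\|\phi_j\| .
$$
We have $1/2\le\|\phi_j\|\le2$, and
$$
\|\psi_1-\psi_j\|\le2\|\phi_1-\phi_j\|/\|\phi_1\|\le8\sigma\|g\|\le1/8. \tag{A.7}
$$
Since $|\dot\sigma|\le p(\dot u)\le C/t$, (A.3) and (A.5) show that each $\phi_j$ satisfies the bounds (A.6). So does each $\psi_j$, because
$$
\dot\psi_j(k)=\dot\phi_j(k)/\|\phi_j(k+1)\|+O(1/t(k))\,\phi_j(k),
$$
where the $O$-term is a scalar.

We now choose operators $S_j=S_j(k)\ge0$ with $\sum_jS_j=R$ such that the vectors $F_j=S_j\psi_j+(b/a)(L\psi)_j$ satisfy
$$
q^*(F_j)\le C\sqrt\nu,\qquad |\langle F_j,\psi_j\rangle|\le C\nu. \tag{A.8}
$$

If $\chi=0$, take $S_1=R$ and $S_j=0$ for $j\ge2$. Then $L\psi=0$ and $p(\psi_1)^2\le C\nu$, so (A.8) follows from (4).

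If $\chi=1$, then $N\ge2$ and $b/a\le C\theta$. Take
$$
S_2=\frac{R\psi_1\otimes R\psi_1}{p(\psi_1)^2},\qquad S_1=R-S_2,\qquad S_j=0\quad(j\ge3).
$$
The Cauchy–Schwarz inequality gives $S_1\ge0$, and clearly $S_1\psi_1=0$. Also $S_2\psi_2=0$, since $\langle R\phi_1,\phi_2\rangle=p(u)^2-\sigma^2p(g)^2=0$. Thus $F_j=(b/a)(L\psi)_j$.

By (A.3), $\|\phi_1\|^2-\|\phi_2\|^2=4\sigma\langle u,g\rangle=O(\sigma^2)$. Hence $\psi_1-\psi_2=O(\sigma^2)u+O(\sigma)g$ with scalar coefficients, and
$$
q^*(F_j)\le C\theta\big(\sigma^2t\sqrt\nu+\sigma\big)\le C(t\nu+1)\sqrt\nu\le C\sqrt\nu .
$$
Finally, $\langle\psi_j-\psi_i,\psi_j\rangle=\frac12\|\psi_j-\psi_i\|^2\le C\sigma^2$, so $|\langle F_j,\psi_j\rangle|\le C\theta\sigma^2\le C\nu$. This proves (A.8).

*Step 5: following the path.* Put
$$
\Lambda(k)=\min\Big\{(t(k)\nu(k))^{-1/2},\ \Big(\sum_{i\ge k}a(i)\nu(i)\Big)^{-1/2}\Big\}.
$$
By (A.5), $\Lambda\to\infty$ and $\Lambda t\nu\to0$. Also $\sum_ka\Lambda\nu<\infty$, by applying $(A-B)/\sqrt A\le2(\sqrt A-\sqrt B)$ to consecutive tails of $\sum a\nu$. Define
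$$
\zeta_j=\Lambda\nu\,\psi_j-(1-a\Lambda\nu)\dot\psi_j-F_j .
$$
Since the $\psi_j(k)$ are unit vectors, $\langle\dot\psi_j,\psi_j\rangle\le0$. For large $k$, (A.6) for $\psi_j$ and (A.8) therefore give
$$
\langle\zeta_j,\psi_j\rangle\ge\Lambda\nu/2,\qquad q^*(\zeta_j)\le C\sqrt\nu .
$$
Set
$$
B_j=\frac{\zeta_j\otimes\zeta_j}{\langle\zeta_j,\psi_j\rangle},\qquad A_j=S_j+B_j .
$$
Then $0\le\langle B_jx,x\rangle\le Cq(x)^2/\Lambda$. So (9) holds for $k\ge k_*$ with $\eta(k)=C/\Lambda(k)\le\eta$, once $k_*$ is large.

Since $B_j\psi_j=\zeta_j$,
$$
T(k)\psi(k)=\psi(k)-a(F+\zeta)=(1-a\Lambda\nu)\,\psi(k+1).
$$
Enlarge $k_*$ so that $\sum_{k\ge k_*}a\Lambda\nu\le1/2$. Then $\|T(k)\cdots T(k_*)\psi(k_*)\|_\pi\ge1/2$ for all $k\ge k_*$. Take $u^\circ=\psi_1(k_*)$. By (A.7), the sequence in (A.2) has norm at least $1/2-2/8=1/4$. ∎

***Proof of Theorem 3.2.*** Suppose first that $\inf_k\theta(k)>0$. The data are $(R,p)$-exciting with $R=\sum_jR_j$. For $q=p$ and a unit vector $x$ we have $p(x)q^*(x)\ge1$. Hence
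$$
\omega(k)\ge2\sqrt{\theta(k)}\,/\,t(k), \tag{A.9}
$$
and Theorem 3.1 applies.

Otherwise $b(k)\asymp a(k)\theta(k)$. Put $x_n=e(k_n)\in\mathscr X^N$, and define $z_n,\xi_n$ from $x_n$ as in the proof of Theorem 3.1, part I. By Lemma 3.3.II, the martingale $\sum_n\xi_n$ is $L_2$-bounded, so it converges a.s. Let
$$
P(y)=\sum_j\langle R_jy_j,y_j\rangle,\qquad \beta_n=\sum_{k\in W_n}b(k),\qquad s_n=1+\sum_{i<n}\alpha_i\theta_i .
$$
Lemma C.3(a) gives $\sum_{i<n}\beta_i\le Cs_n$, so $s_n\to\infty$. Monotonicity gives $\theta_nt_n\le s_n$. By Lemma 3.3.II and (10), almost surely
$$
\sum_n\frac{\alpha_n\theta_n}{s_n}\big(t_nP(x_n)+s_nD(x_n)\big)\le\sum_n\alpha_n\big(P(x_n)+\theta_nD(x_n)\big)<\infty .
$$
On the other hand, $\sum_n\alpha_n\theta_n/s_n\ge\sum_n\log(s_{n+1}/s_n)=\infty$. So on almost every path there is a subsequence along which $t_nP(x_n)+s_nD(x_n)\to0$.

The forms $P$ and $D$ are weakly lower semicontinuous, and they vanish together only at $0$. The bounded sequence $x_n$ therefore tends weakly to zero along this subsequence.

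The conditional Cauchy–Schwarz inequality, (10) and Lemma C.1 give, for all $y\in\mathscr X^N$,
$$
\langle z_i,y\rangle_\pi^2\le Cd_i\big(\alpha_iP(y)+\beta_iD(y)+\alpha_i\varepsilon_i\|y\|_\pi^2\big).
$$
For $m<n$, take the inner product of $x_n=x_m+\sum_{i=m}^{n-1}(\xi_i-z_i)$ with $x_n$. We obtain
$$
\begin{aligned}
V(k_n)\le{}&\langle x_m,x_n\rangle_\pi+\Big\|\sum_{i=m}^{n-1}\xi_i\Big\|_\pi V(k_n)^{1/2}\\
&+C\Big(\sum_{i\ge m}d_i\Big)^{1/2}\Big(t_nP(x_n)+s_nD(x_n)+V(k_n)\sum_i\alpha_i\varepsilon_i\Big)^{1/2}.
\end{aligned}
$$
Let $n\to\infty$ along the subsequence, and then let $m\to\infty$. This gives $\lim_kV(k)=0$ a.s., and Lemma 3.2 applies. ∎

***Proof of Corollary 3.1.*** Take $k_n=nh$, let $\Gamma_{j,n}$ be as in Lemma C.3(b), and put $R_j=\mathscr H_j/h$. Fix $j$ and a dense sequence in the unit sphere. Let $x(n)$ be its first member $x$ with
$$
\|(\Gamma_{j,n}-R_j)x\|\ge\tfrac12\|\Gamma_{j,n}-R_j\| .
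$$
This vector is $\mathcal F_n$-measurable, so (1) gives $\sum_n\mathbb E\|\Gamma_{j,n}-R_j\|^2<\infty$. Since $\sum_n\alpha_n^2<\infty$, we get $\sum_n\alpha_n\|\Gamma_{j,n}-R_j\|<\infty$ a.s. By Lemma C.3(b), (10) holds with $c=C=1$ and $\varepsilon_n=\sum_j\|G_{j,n}-R_j\|$.

It remains to check that the hypotheses of [1, Theorem 3.2] imply ours. Its gains are decreasing, satisfy Condition 3.1, and have $b(k)/a(k)\to1$ by Remark 3.3. Its moment condition implies Assumption 3.1. Its noise is an $L_2$-bounded martingale difference sequence independent of all forward operators. Thus $v_j(k)$ is centered given all the operators and the past noise, and $\mathbb E\|w_j(k)\|^2\le\rho\,\mathbb E\|v_j(k)\|^2$. This gives Assumption 3.2. ∎

***Proof of Corollary 3.2.*** Take $\theta\equiv1$. Part (i) follows from (A.9) and Theorem 3.1.

For (ii), every unit vector $x$ satisfies $1\le q(x)^2q^*(x)^2\le\kappa(\lambda)(p(x)^2+\lambda)q^*(x)^2$. Therefore
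$$
p(x)^2+\lambda+t^{-2}q^*(x)^2\ge\frac{2}{t\sqrt{\kappa(\lambda)}} .
$$
Choose $t=t(k)$ and $\lambda=t^{-2}$. The function $t\mapsto1/(t\sqrt{\kappa(t^{-2})})$ is nonincreasing, so
$$
\sum_ka(k)\big(\omega(k)+t(k)^{-2}\big)\ge\int_1^\infty\frac{2\,dt}{t\sqrt{\kappa(t^{-2})}}=\int_0^1\frac{d\lambda}{\lambda\sqrt{\kappa(\lambda)}}=\infty .
$$
Since $\sum_ka(k)t(k)^{-2}<\infty$, (8) holds.

For (iii), end each window as soon as $\alpha_n\ge1$. Then $\alpha_n\le1+a(0)$. For $n\ge1$, monotonicity of $a$ gives
$$
\alpha_n\|G_n-R\|\le a(k_n)\sum_m\varphi(m)\le Ca(k_n)\alpha_{n-1}\le C\sum_{k\in W_{n-1}}a(k)^2 .
$$
The right side is summable, so (i) applies with $\varepsilon_n=\|G_n-R\|$. ∎

***Proof of Theorem 4.1.*** Let $R=\int K_x\otimes K_x\,d\mu(x)$, so that $p(f)=\|f\|_{L^2(\mu)}$. The elements of $\mathscr H_K$ are continuous and $\mu$ has full support, so $R>0$. Take $k_n=nh$. By Lemma C.3(b),
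$$
\Big|\langle G_nf,f\rangle_K-\int f^2\,d\mu_n\Big|\le\varepsilon_n\|f\|_K^2,\qquad\text{with }\sum_n\alpha_n\varepsilon_n<\infty .
$$
In case (i) the data are therefore $(R,p)$-exciting. In case (ii), $\int f^2d\mu_n\le N\|f\|_\infty^2$, so they are $(R,q)$-exciting with $q(f)=\mu(\mathcal Z)^{1/2}\|f\|_\infty$. Corollary 3.2 applies in both cases. ∎

***Proof of Corollary 4.1.*** We may take $\mathcal Z=[-1,1]$. For $l\ge1$, the $l$th Chebyshev coefficient of $f\in\mathscr H_K$ is $\langle f,g_l\rangle_K$, where $g_l=\frac2\pi\int_0^\pi K_{\cos s}\cos(ls)\,ds$. We have
$$
\|g_l\|_K^2=\frac4{\pi^2}\int_0^\pi\!\!\int_0^\pi K(\cos s,\cos s')\cos(ls)\cos(ls')\,ds\,ds'\le Ce^{-2cl},
$$
because Fourier coefficients of a real-analytic periodic function decay exponentially. Hence the Chebyshev partial sum $Q$ of degree less than $m$ satisfies $\|f-Q\|_\infty\le Ce^{-cm}\|f\|_K$.

The orthonormal Legendre polynomial of degree $l$ is bounded by $(l+1/2)^{1/2}$. Expanding $Q$ in this basis gives $\|Q\|_\infty^2\le\frac{m^2}2\|Q\|_{L^2[-1,1]}^2$. Combining the two bounds,
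$$
\|f\|_\infty^2\le Cm^2\big(\|f\|_{L^2[-1,1]}^2+e^{-2cm}\|f\|_K^2\big).
$$
Choosing $m=\lceil\log(e/\lambda)/(2c)\rceil$ gives $\kappa(\lambda)\le C\log^2(e/\lambda)$ for $\lambda\in(0,1]$. The integral in (11) diverges, and Theorem 4.1(ii) applies. ∎

## Appendix B. Proofs of Lemmas in Section 3

***Proof of Lemma 3.1.*** The initial value and the perturbations may have infinite $q^*$-norm. We absorb them into auxiliary equations driven by $R$, and apply Hardy's inequality to what remains.

Choose $c_0>0$ with $c_0\alpha_n\|R\|\le1$ for all $n$, and put $P_n=I-c_0\alpha_nR$. Since $0\le P_n\le I$,
$$
\|P_nx\|^2\le\|x\|^2-c_0\alpha_np(x)^2. \tag{B.1}
$$
Also $P_n\cdots P_mx\to0$ as $n\to\infty$, for all $m$ and $x$. This follows from the spectral theorem and dominated convergence, since $\ker R=\{0\}$ and $\prod_{n\ge m}(1-c_0\alpha_n\lambda)=0$ for $0<\lambda\le\|R\|$ (compare [1, Lemma D.3]).

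Define $r'_0=x_0$ and $r'_{n+1}=P_nr'_n+\xi_n$. By (B.1),
$$
\mathbb E[\|r'_{n+1}\|^2|\mathcal F_n]\le\|r'_n\|^2-c_0\alpha_np(r'_n)^2+\mathbb E[\|\xi_n\|^2|\mathcal F_n].
$$
By the Robbins–Siegmund theorem, $\|r'_n\|$ converges and $\sum_n\alpha_np(r'_n)^2<\infty$ a.s. Orthogonality and dominated convergence give
$$
\mathbb E\|r'_{n+1}\|^2=\|P_n\cdots P_0x_0\|^2+\sum_{i\le n}\mathbb E\|P_n\cdots P_{i+1}\xi_i\|^2\to0 .
$$
Hence $r'_n\to0$ a.s.

Fix a sample path on which these conclusions and the hypotheses hold. The rest of the argument is deterministic. By (ii) and Lemma C.2, $z_n=z'_n+z''_n$ with
$$
q^*(z'_n)\le\sqrt{\alpha_nd_n},\qquad \|z''_n\|\le\sqrt{\alpha_n\varepsilon_nd_n}.
$$
By Cauchy–Schwarz, $Z=\sum_n\|z''_n\|<\infty$. Define $r''_0=0$ and $r''_{n+1}=P_nr''_n-z''_n$. Then $\|r''_n\|\le Z$, and $r''_n\to0$ by dominated convergence for series. By (B.1),
$$
\|r''_{n+1}\|^2\le\|r''_n\|^2-c_0\alpha_np(r''_n)^2+3Z\|z''_n\|,
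$$
so $\sum_n\alpha_np(r''_n)^2<\infty$.

Put $r_n=r'_n+r''_n$ and $\hat x_n=x_n-r_n$. Then $r_n\to0$ and $\sum_n\alpha_np(r_n)^2<\infty$. With (i), this gives $\sum_n\alpha_n\theta_np(\hat x_n)^2<\infty$. Moreover,
$$
\hat x_0=0,\qquad \hat x_{n+1}-\hat x_n=-z'_n+c_0\alpha_nRr_n .
$$
By (4), $\ell_n:=q^*(\hat x_{n+1}-\hat x_n)\le\sqrt{\alpha_nd_n}+c_0\alpha_np(r_n)$. Thus $\sum_n\ell_n^2/\alpha_n<\infty$.

Let $\phi=\ell_n/\alpha_n$ on $[t_n,t_{n+1})$, and $\phi=0$ on $(0,1)$. For $s\in[t_n,t_{n+1})$ we have $q^*(\hat x_n)/t_{n+1}\le s^{-1}\int_0^s\phi$. Hardy's inequality gives
$$
\sum_n\alpha_nt_{n+1}^{-2}q^*(\hat x_n)^2\le4\int_0^\infty\phi^2=4\sum_n\ell_n^2/\alpha_n<\infty . \qquad∎
$$

***Proof of Lemma 3.2.*** By (3), the assumptions and induction, $e(k)$ is square integrable and $\mathcal F(k-1)$-measurable, and
$$
\mathbb E\|\Delta(k)\|_\pi^2\le C\big(a(k)^2+b(k)^2\big)\big(1+\mathbb EV(k)\big). \tag{B.2}
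$$
Expanding the square gives
$$
V(k)+2\sum_{i<k}\big(a(i)U(i)+b(i)\langle Le(i),e(i)\rangle_\pi\big)=V(0)+M(k)+\sum_{i<k}\|\Delta(i)\|_\pi^2, \tag{B.3}
$$
where $M(k)=2\sum_{i<k}a(i)\langle e(i),w(i)\rangle_\pi$ is a martingale. The summands on the left are nonnegative by Lemma C.1. Taking expectations and using (B.2) and the discrete Gronwall inequality gives $\sup_k\mathbb EV(k)<\infty$. Then (B.2), (B.3) and Lemma C.1 give (6).

Let $Y_m=\mathbb E\max_{k\le m}V(k)$, which is finite. By the Davis and Cauchy–Schwarz inequalities,
$$
\mathbb E\max_{k\le m}|M(k)|\le C\,\mathbb E\Big[\max_{k\le m}V(k)^{1/2}\Big(\sum_ia(i)^2\|w(i)\|_\pi^2\Big)^{1/2}\Big]\le CY_m^{1/2}.
$$
Thus (B.3) gives $Y_m\le C+CY_m^{1/2}$, and so $\mathbb E\sup_kV(k)<\infty$. The martingale $M$ is therefore $L_1$-bounded and converges a.s. Both series in (B.3) converge a.s., so $V(k)$ does too. The last assertion follows by dominated convergence. ∎

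***Proof of Lemma 3.3.*** Let $\delta_n$ be the part of the series (6) with $k\in W_n$, so that $\sum_n\delta_n<\infty$. Put $m(i)=\mathbb E[\mathcal H^*(i)\mathcal H(i)e(i)|\mathcal F(i-1)]$. The conditional Cauchy–Schwarz inequality gives $\mathbb E\|m(i)\|_\pi^2\le\rho\,\mathbb EU(i)$. For $k_n\le k\le k_{n+1}$,
$$
e(k)-e(k_n)=\sum_{i=k_n}^{k-1}\big(\Delta(i)-\mathbb E[\Delta(i)|\mathcal F(i-1)]\big)-\sum_{i=k_n}^{k-1}a(i)m(i)-\sum_{i=k_n}^{k-1}b(i)Le(i).
$$
By orthogonality, Cauchy–Schwarz and Lemma C.1, the three sums have second moments at most $\delta_n$, $\rho\alpha_n\delta_n$ and $C\delta_n\sum_{i\in W_n}b(i)$, respectively. The third sum has zero $\pi$-average. Therefore $\mathbb E\|\bar e(k)-\bar e(k_n)\|^2\le C\delta_n$. If $b=O(a)$, then also $\mathbb E\|e(k)-e(k_n)\|_\pi^2\le C\delta_n$. This proves the first claims of I and II.

For $k\in W_n$, write
$$
\bar e(k_n)=e_j(k)-\big(e_j(k)-\bar e(k)\big)-\big(\bar e(k)-\bar e(k_n)\big).
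$$
All three terms are $\mathcal F(k-1)$-measurable, so Assumption 3.1 gives
$$
\sum_j\mathbb E\|H_j(k)\bar e(k_n)\|^2\le C\big(\mathbb EU(k)+\mathbb ED(e(k))+\delta_n\big).
$$
Multiply by $a(k)\theta_n\le C\min\{a(k),b(k)\}$ and sum over $W_n$. The result is
$$
\alpha_n\theta_n\mathbb E\langle G_n\bar e(k_n),\bar e(k_n)\rangle\le C\delta_n,
$$
which completes I.

If $b=O(a)$, we have in the same way
$$
\sum_j\mathbb E\|H_j(k)e_j(k_n)\|^2\le C(\mathbb EU(k)+\delta_n),\qquad \mathbb ED(e(k_n))\le2\mathbb ED(e(k))+C\delta_n .
$$
Multiplying by $a(k)$ and $a(k)\theta_n$, respectively, and summing completes II. ∎

## Appendix C. Key Lemmas

We use three classical results.

- **Robbins–Siegmund ([13]).** Let $X_n,A_n,B_n\ge0$ be adapted, with $\mathbb E[X_{n+1}|\mathcal F_n]\le X_n-A_n+B_n$ and $\sum_nB_n<\infty$ a.s. Then a.s. $X_n$ has a finite limit and $\sum_nA_n<\infty$.
- **Davis ([14]).** A real martingale with $M(0)=0$ satisfies $\mathbb E\max_{k\le m}|M(k)|\le C\,\mathbb E\big[\big(\sum_{k<m}(M(k+1)-M(k))^2\big)^{1/2}\big]$, with an absolute constant $C$.
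- **Hardy ([15, Theorem 327]).** For measurable $\phi\ge0$, $\int_0^\infty\big(s^{-1}\int_0^s\phi\big)^2ds\le4\int_0^\infty\phi^2$.

The following facts are also standard, and we include their short proofs.

**Lemma C.1.** For $y,z\in\mathscr X^N$,
$$
\overline{Ly}=0,\qquad \langle Ly,y\rangle_\pi\ge cD(y),\qquad \|Ly\|_\pi^2\le CD(y),\qquad \langle Ly,z\rangle_\pi^2\le CD(y)D(z).
$$

*Proof.* The first identity is the definition of $\pi$. That definition also gives $\sum_{i,j}\pi_ia_{ij}(\|y_i\|^2-\|y_j\|^2)=0$, so
$$
\langle Ly,y\rangle_\pi=\tfrac12\sum_{i,j}\pi_ia_{ij}\|y_i-y_j\|^2 .
$$
The triangle inequality along paths bounds this below by $cD(y)$. The last two claims hold because $Ly=L(y-\mathbf 1\otimes\bar y)$ and $\langle Ly,\mathbf 1\otimes\bar z\rangle_\pi=0$. ∎

**Lemma C.2.** Let $A,B\ge0$ and suppose $|\langle z,y\rangle|\le Aq(y)+B\|y\|$ for all $y$. Then $z=z'+z''$ with $q^*(z')\le A$ and $\|z''\|\le B$.

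*Proof.* By the Hahn–Banach theorem, the functional $(y,y)\mapsto\langle z,y\rangle$ extends from the diagonal to $\mathscr X^2$, dominated by the continuous seminorm $Aq(y_1)+B\|y_2\|$. Write the extension as $\langle z',y_1\rangle+\langle z'',y_2\rangle$. Setting $y_2=0$ or $y_1=0$ gives the two bounds. ∎

**Lemma C.3.** (a) For every system of windows and every nonincreasing sequence $\phi(k)\ge0$,
$$
0\le\sum_{k<k_n}a(k)\phi(k)-\sum_{i<n}\alpha_i\phi(k_{i+1})\le\phi(0)\sup_i\alpha_i .
$$

(b) Let Assumption 3.1 hold, let $a(k)$ be nonincreasing, and let $k_n=nh$. Put $\Gamma_{j,n}=h^{-1}\sum_{k\in W_n}\mathbb E[H_j^*(k)H_j(k)|\mathcal F_n]$. Then $\sum_n\alpha_n\|G_{j,n}-\Gamma_{j,n}\|\le\rho h\,a(0)$ a.s.

*Proof.* In (a), window $i$ contributes between $0$ and $\alpha_i(\phi(k_i)-\phi(k_{i+1}))$. In (b), $|a(k)-\alpha_n/h|\le a(k_n)-a(k_{n+1})$ on $W_n$, so the $n$th term is at most $\rho h(a(k_n)-a(k_{n+1}))$. Both claims follow by telescoping. ∎
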